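# LosslessDP: Zero Expected Disparate Impact and a Complete Class of Mechanisms for Private Linear Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which guarantees on individual decisions survive the differentially private (DP) release of a linear head. The head has $\ell_2$-sensitivity $\Delta$ and acts on fixed public embeddings in the unit ball of $\mathbb R^d$. Decisions are randomized, and their probabilities are averaged over the privacy noise. We introduce LosslessDP, which releases a logistic or softmax head without changing any decision probability. It therefore preserves expected accuracy and the expected acceptance rate of every group exactly.

We then prove a complete class theorem for binary decisions. Take any semicontinuous bounds on the acceptance probability as a function of the non-private score, and any privacy guarantee stated through $f$-divergences. If they can be met for every such head, in every dimension and at every dataset size, then Gaussian noise with a random, data-independent scale meets them with no loss in any parameter.

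Finally, we determine the privacy cost of lossless logistic release. For $\Delta\le1$ and $\delta\le\Delta/20$, the optimal worst-case budget is $\epsilon=\Theta(\Delta\min\{d,\ln(\Delta/\delta)\})$. For fixed $\Delta$ and $\delta\to0$, the optimal budget valid in all dimensions is $(\Delta/\pi+\Delta^2/(4\pi^2)+o(1))\ln(1/\delta)$.

## I. Introduction

Models trained on personal records are used to decide who receives a loan, a treatment or an interview. Differential privacy protects those records by randomizing the model. The randomization also changes decisions, and the change can fall unevenly on different groups [2].

Tran et al. [1] proposed turning this noise into a resource. In their mechanism, FairDP, Gaussian noise on the last linear layer makes each decision random. Its probability over the noise is confined to an interval $[P_{lb},P_{ub}]$, whose width bounds the disparity between any two groups. That interval is the same for all individuals, so it is narrow only when the classifier is close to a coin toss.

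This raises a basic question: *how closely can a private mechanism control each individual's decision probability, and at what privacy cost?* There are two challenges. **(1)** A single private model must serve every possible input, so noise must be undone inside a nonlinear function while its output remains a probability. **(2)** An optimality proof must cover mechanisms that inspect the whole dataset and release arbitrary nonlinear predictors.

**Contributions.** We let $P_{lb}$ and $P_{ub}$ depend on the non-private score, and answer the question for linear heads of sensitivity $\Delta$ on fixed, bounded, public embeddings.

First, for logistic and softmax models the interval can be collapsed to the non-private probability itself (Theorems 1 and 2). The $(\epsilon,\delta)$ guarantee depends on neither the dimension nor the number of classes.

Second, we characterize all binary certificates that can be met uniformly over heads, dimensions and dataset sizes (Theorem 3). Optimizing over all private mechanisms reduces exactly to choosing the law of one noise scale and a decoder of the noisy score. In this uniform sense, the Gaussian mechanism is optimal under zero-concentrated DP for all certificates at once.

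Third, we determine the cost of lossless logistic release. For $\Delta\le1$ and $\delta\le\Delta/20$ we find it up to absolute constants in every dimension, with a lower bound that holds for regularized logistic regression itself (Theorem 5). In the uniform setting we find its exact leading constant as $\delta\to0$ (Theorem 7).

## II. Background

A dataset $D$ is a finite multiset of records $(\xi,a,y)$. Here $\xi\in\mathbb R^d$, with $\|\xi\|\le1$, is produced by a fixed public feature extractor, $a\in[K]$ is a protected group, and $y\in\{\pm1\}$ is a label. Adjacent datasets $D\sim D'$ differ by adding or removing one record.

We write $\sigma(t)=1/(1+e^{-t})$. The $N(0,s^2)$ density is $\gamma_s$, and $Z$ is a standard normal variable independent of everything else.

**Clean Model.** A *head* is a map $D\mapsto w(D)\in\mathbb R^d$. It has sensitivity $\Delta$ if $\|w(D)-w(D')\|\le\Delta$ whenever $D\sim D'$. The *clean score* of $\xi$ is $t=\langle w(D),\xi\rangle$. For $L$ classes the head has $L$ rows, and sensitivity is measured in the Frobenius norm. Two heads of sensitivity $\Delta$ are

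$$w_{\rm sum}(D)=\Delta\sum_i y_i\xi_i,\qquad w_{\rm LR}(D)=\arg\min_w\ \sum_i\ln\big(1+e^{-y_i\langle w,\xi_i\rangle}\big)+\frac{\|w\|^2}{2\Delta}.$$

The first is one clipped-gradient step from the origin. The second is regularized logistic regression, whose sensitivity follows from strong convexity [19]. With $n$ records and regularization strength $\lambda$, the usual normalization corresponds to $\Delta=1/(n\lambda)$.

**Certificates and Group Fairness.** A *release* is a randomized mechanism $\mathcal M$ together with a measurable predictor $h$ taking values in $[0,1]$. It accepts $\xi$ with probability $p(D,\xi)=\mathbb E\,h(\mathcal M(D),\xi)$.

**Definition 1.** A *certificate* is a pair of functions $P_{lb}\le P_{ub}$ from $\mathbb R$ to $[0,1]$, with $P_{lb}$ lower and $P_{ub}$ upper semicontinuous. A release *meets* it if
$$P_{lb}(t)\le p(D,\xi)\le P_{ub}(t),\qquad t=\langle w(D),\xi\rangle,$$
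for all $D$ and all $\|\xi\|\le1$. A release is *lossless* if $p(D,\xi)=\sigma(t)$ always. For softmax heads, lossless means that all class probabilities are preserved.

As in [1], group fairness is measured by
$$\mathcal F=\max_{u,v\in[K]}\big[\Pr(\hat y=1\mid a=u,e)-\Pr(\hat y=1\mid a=v,e)\big],$$
where the event $e$ selects the criterion, such as demographic parity or equal opportunity. For a test individual drawn independently of the noise, a certificate gives
$$\mathcal F\le\max_{u,v}\big(\mathbb E[P_{ub}(t)\mid u,e]-\mathbb E[P_{lb}(t)\mid v,e]\big).$$
It bounds the error rate in the same way. Losslessness is equivalent to preserving the acceptance rate of every group in every population, since a group may be concentrated at one point.

**Differential Privacy.** We treat the common privacy notions together.

**Definition 2.** A *privacy guarantee* $\mathcal P$ is a family of bounds $D_f(P\|Q)\le c_f$ on $f$-divergences. A mechanism satisfies $\mathcal P$ if the pair $(\mathcal M(D),\mathcal M(D'))$ does whenever $D\sim D'$.

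The choice $f(u)=(u-e^\epsilon)_+$, $c_f=\delta$ gives $(\epsilon,\delta)$-DP. The choice $f(u)=u^\alpha-1$ bounds the Rényi divergence $D_\alpha$ [20]. Requiring $D_\alpha\le\rho\alpha$ for all $\alpha>1$ gives $\rho$-zero-concentrated DP, or $\rho$-zCDP [21]. Every $f$-divergence is jointly convex, nonincreasing under post-processing, and lower semicontinuous under weak convergence on Euclidean spaces [22].

For two isotropic Gaussians that are $\mu$ standard deviations apart, $D_\alpha=\alpha\mu^2/2$, and the least valid $\delta$ is [23]

$$\delta_\epsilon(\mu)=\mathbb E\big(1-e^{\epsilon-\mu^2/2-\mu Z}\big)_+=\int_0^\mu\gamma_1(\epsilon/u-u/2)\,du .\tag{1}$$

The second form follows by differentiating in $\mu$.

## III. Related Works

The disparate impact of private training was documented in [2]. Cummings et al. [3] proved an incompatibility between pure DP and exact fairness. It does not concern losslessness, which preserves whatever disparity the clean model has. Mangold et al. [4] bound the change in fairness caused by privacy by $\tilde O(\sqrt d/n)$, and [5] analyzes output perturbation for linear classifiers. These works bound the change for thresholded decisions. For sampled decisions, we make the expected change zero.

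The geometric mechanism is universally optimal for a single count [6]. In high dimension, Dong, Su and Zhang [7] prove a central limit theorem for a class of log-concave additive noises. Wei, Bienstock and Polychroniadou [8] show that, for small $\delta$, Gaussian noise has asymptotically optimal squared error among additive noises. Nikolov and Tang [9] prove near-optimality of Gaussian mechanisms among unbiased mean estimators. Theorem 3 assumes neither additivity nor unbiasedness, covers every guarantee in Definition 2, and controls the entire decision curve with no constant-factor loss.

Functions of noisy private statistics are debiased in [10], [11] for a given noise law, without requiring the estimate to be a probability. Kamath et al. [12] remove bias by revealing data with probability about $\delta$, a device we use in Theorem 7. Cancelling real Gaussian noise with imaginary noise is due to Stefanski [13], who also showed that $\sigma$ has no unbiased estimator under Gaussian noise of fixed scale. The logistic law is a classical Gaussian scale mixture [14], and private MCMC has used an approximate Gaussian decomposition of it [15].

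Our lower bounds adapt the two-copy argument for random projections [16], the tracing statistic of [17], and packing [18].

## IV. Lossless Release with DP (LosslessDP)

### A. The Mechanism

A holomorphic function of planar Brownian motion is a local martingale. We stop the motion when its imaginary part reaches a fixed size. The real part then serves as privacy noise, and the imaginary part cancels the bias of that noise. Stopping early enough keeps the predictions valid probabilities.

> **Algorithm 1: LosslessDP**
>
> **Input:** the rows $w_l$ of the clean head (one row for a logistic model), and a radius $r>0$ with $r\le\pi/2$ (logistic) or $r\le\pi/4$ (softmax).
>
> 1. For each row, independently draw $G_l\sim N(0,I_d)$, a uniform sign $\varsigma_l$, and the exit time $V_l$ of a standard Brownian motion from $(-r,r)$.
> 2. **Release** $\tilde w_l=w_l+\sqrt{V_l}\,G_l$ and $\varsigma_l$.
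> 3. **Predict** on $\xi$ with probabilities $\operatorname{Re}\sigma(z_1)$ or $\operatorname{Re}\operatorname{softmax}(z)$, where $z_l=\langle\tilde w_l,\xi\rangle+i\,r\|\xi\|\varsigma_l$.

### B. DP Guarantee and Fairness Certification

**Theorem 1.** *For a head of sensitivity $\Delta$, and any $d$ and $L$, Algorithm 1 satisfies:*

1. *$D_\alpha\le-\frac1{\alpha-1}\ln\big(1-\alpha(\alpha-1)\Delta^2/r^2\big)$ for every $\alpha>1$ with $\alpha(\alpha-1)\Delta^2<r^2$;*
2. *$(\epsilon,\delta)$-DP for every $\epsilon\ge0$, with $\delta=\frac\Delta r\exp\big(-\epsilon\frac{r-\Delta}{2\Delta}\big)$;*
3. *$((d+1)\Delta/r,\,0)$-DP in the logistic case.*

*Proof.* Let $v_l$ be the row differences on adjacent datasets. Revealing the $V_l$ can only increase a divergence. Given them, the outputs are Gaussians at distance $\mu$, where $\mu^2=\sum_l\|v_l\|^2/V_l$.

The exit time $V$ is the smaller of the hitting times of $\pm r$, each distributed as $r^2/Z^2$ [24]. Bounding a maximum of nonnegative terms by their sum gives $\mathbb E[1/V]\le2/r^2$ and, for $0\le b<r^2$,
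$$\mathbb E\,e^{b/(2V)}\le1+2\big((1-b/r^2)^{-1/2}-1\big)\le(1-b/r^2)^{-1}.$$
Apply Jensen's inequality to each row with exponent $\|v_l\|^2/\Delta^2$. These exponents sum to at most one, so independence yields

$$\mathbb E\mu^2\le2\Delta^2/r^2,\qquad\mathbb E\,e^{c\mu^2/2}\le(1-c\Delta^2/r^2)^{-1}\quad(0\le c<r^2/\Delta^2).\tag{2}$$

Taking $c=\alpha(\alpha-1)$ proves part 1.

By (1) and the inequality $\epsilon^2/(2\mu^2)\ge\lambda\epsilon-\lambda^2\mu^2/2$,
$$\delta_\epsilon(\mu)\le(2\pi)^{-1/2}e^{\epsilon/2-\lambda\epsilon}\,\mu\,e^{\lambda^2\mu^2/2}.$$
For $\lambda=r/(2\Delta)$, Cauchy–Schwarz and (2) give $\mathbb E[\mu e^{\lambda^2\mu^2/2}]\le2\Delta/r$. This proves part 2.

For part 3, fix a Borel set $E\subseteq\mathbb R^d$. Start a Brownian motion at $(w,y)$ in the slab $\mathbb R^d\times(-r,r)$. Let $u(w,y)$ be the probability that its first $d$ coordinates lie in $E$ when it exits. Then $u$ is nonnegative and harmonic, and $\Pr(\tilde w\in E)=u(w,0)$. A nonnegative harmonic function on a ball of radius $r$ in $\mathbb R^{d+1}$ satisfies $\|\nabla u\|\le(d+1)u/r$ at the center [25]. Integrating along the segment from $w(D)$ to $w(D')$ finishes the proof. ∎

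**Theorem 2.** *Algorithm 1 always outputs valid probabilities and is lossless. In the logistic case, fix $D$ and a population that does not depend on the noise. With probability at least $1-\beta$, the values of $\mathcal F$ for the single released model and for the clean model differ by at most $r\ln(11K/\beta)$.*

*Proof.* For $|y|\le\pi/2$ we have $|\sigma(t+iy)|\le1$ and
$$\operatorname{Re}\sigma(t+iy)=\frac12+\frac{\sinh t}{2(\cosh t+\cos y)}\in[0,1].$$
For $z_l=t_l+iy_l$ with all $|y_l|\le\pi/4$, we have $|\sum_le^{z_l}|\ge\sum_le^{t_l}/\sqrt2$. Softmax is therefore holomorphic and bounded there. Its coordinates sum to one, and
$$\operatorname{Re}\operatorname{softmax}_j(z)=\frac{\sum_le^{t_j+t_l}\cos(y_j-y_l)}{|\sum_le^{z_l}|^2}\ge0 .$$

Fix $\xi\ne0$, the case $\xi=0$ being immediate. The side on which a Brownian motion leaves $(-r,r)$ is uniform and independent of the exit time. Hence $z_l$ is distributed as the exit point from $\{|\operatorname{Im}z|<r\|\xi\|\}$ of a planar Brownian motion started at $\langle w_l,\xi\rangle$. The $z_l$ are independent. Optional stopping, applied one coordinate at a time, shows that the expected prediction equals the clean one.

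For the last claim, let $N_\xi=\langle\tilde w-w,\xi\rangle$. Since $|\sigma'|\le1/2$ on $|\operatorname{Im}z|\le\pi/2$, the prediction at $\xi$ moves by at most $(|N_\xi|+r)/2$. The identity $\mathbb E e^{\lambda^2V/2}=1/\cos(\lambda r)$, valid for $|\lambda|r<\pi/2$, gives $\mathbb E e^{|N_\xi|/r}\le2/\cos1$.

By Jensen's inequality, the change $X_k$ in the rate of group $k$ satisfies $\mathbb E e^{2|X_k|/r}\le2e/\cos1<11$. Markov's inequality and a union bound give $\max_k|X_k|\le\frac r2\ln(11K/\beta)$ with probability at least $1-\beta$. ∎

**Remark 1.** The radius $r=\Delta(1+2\ln(1/\delta)/\epsilon)$ gives $(\epsilon,\delta)$-DP whenever it is admissible. For example, logistic regression with $n\lambda\ge16$ has a lossless $(1,10^{-5})$-DP release in every dimension.

## V. A Complete Class of Certifying Mechanisms

Let $\nu$ be a law on $[0,\pi/2]$, and let $g:[0,\pi/2]\times\mathbb R\to[0,1]$ be measurable. The *scale mixture* $(\nu,g)$ draws $\theta\sim\nu$ and releases
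$$\theta\quad\text{and}\quad\tilde w=w\cos\theta+G\sin\theta,\qquad G\sim N(0,I_d).$$
This amounts to Gaussian noise of scale $S=\tan\theta\in[0,\infty]$. On input $\xi$, it accepts with probability $g\big(\theta,\langle\tilde w,\xi\rangle+Z\sin\theta\sqrt{1-\|\xi\|^2}\big)$.

Let $Q_t$ be the law of $(\theta,\ t\cos\theta+Z\sin\theta)$. The acceptance probability at clean score $t$ is then
$$\psi(t)=\int g\,dQ_t .$$

**Theorem 3.** *Fix $\Delta>0$, a privacy guarantee $\mathcal P$ and a certificate $(P_{lb},P_{ub})$. The following are equivalent.*

- *(a) There are $d_j,n_j\to\infty$ and $\beta_j\to0$ with the following property. On datasets of at most $n_j$ records in $\mathbb R^{d_j}$, the head $w_{\rm sum}$ has a release that satisfies $\mathcal P$ and meets the certificate up to additive error $\beta_j$.*
- *(b) For some $(\nu,g)$, the pair $(Q_\Delta,Q_0)$ satisfies $\mathcal P$, and $P_{lb}\le\psi\le P_{ub}$ everywhere.*
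- *(c) One scale mixture satisfies $\mathcal P$ and meets the certificate for every head of sensitivity $\Delta$ in every dimension.*

When these conditions hold, we call the certificate *attainable* under $\mathcal P$.

*Proof.* Clearly (c) implies (a). Assume (b), and let $v=w(D')-w(D)$ for $D\sim D'$. The randomized map
$$(\theta,o)\mapsto\big(\theta,\ w(D)\cos\theta+ov/\Delta+\sin\theta\,(I-vv^\top/\Delta^2)^{1/2}G\big)$$
sends $Q_\Delta$ and $Q_0$ to the outputs on $D'$ and $D$. This proves (c).

It remains to derive (b) from (a). We run the given mechanism on a random dataset and extract a scale $S$ from the posterior of the head. The same $S$ accounts for both its privacy and its decisions.

**Step 1: The scale.** For large $d$, choose $j=j(d)\to\infty$ with $d_j\ge d+1$ and $n_j\ge d^3$. Let $(\mathcal M,h)$ be the corresponding release. We only use embeddings in a subspace $\mathbb R^d\times\mathbb R$, with label $+1$ and a fixed group. Set
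$$n=\lceil d^{9/8}\rceil,\qquad n_0=\lceil d^2/\Delta\rceil,\qquad J=\sqrt d,\qquad R^2=2n\Delta^2/d .$$
Thus $R=\Theta(d^{1/16})$ and $R^3/\sqrt J\to0$.

Draw $N$ uniformly from $\{n+1,\dots,2n\}$. Let $D$ consist of independent uniform unit vectors $z_1,\dots,z_N\in\mathbb R^d$ and $n_0$ copies of the last basis vector. Its head is $(w,\Delta n_0)$, where $w=\Delta\sum_iz_i$ and $\mathbb E\|w\|^2\le R^2d$.

Let $Y=\mathcal M(D)$, and fix a version of $\Sigma_y=\mathbb E[ww^\top\mid Y=y]$. Let $\Pi_y$ project onto the eigenvectors of $\Sigma_y$ with eigenvalue greater than $\operatorname{tr}\Sigma_y/J$. Its rank is at most $J$. Define
$$v=(I-\Pi_Y)w,\qquad S=\|v\|/\sqrt d,\qquad\theta=\arctan S .$$
Let $\nu_d$ be the law of $\theta$. Pass to a subsequence along which $\nu_d$ converges weakly to some $\nu$.

**Step 2: The scale inherits the privacy guarantee.** Let $u$ be an independent uniform unit vector in $\mathbb R^d$, and let $D^+=D\cup\{u\}$. For an output $y$, put
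$$v_y=(I-\Pi_y)w,\qquad\theta_y=\arctan(\|v_y\|/\sqrt d),\qquad\Gamma(y)=\big(\theta_y,\ -\langle v_y,u\rangle\cos\theta_y\big).$$
For fixed $(D,u)$, the map $\Gamma$ is a post-processing. By joint convexity, the laws of $\Gamma(\mathcal M(D^+))$ and $\Gamma(\mathcal M(D))$ satisfy $\mathcal P$. By lower semicontinuity, it suffices to show that they converge to $Q_\Delta$ and $Q_0$.

We have $\Gamma(\mathcal M(D))=(\theta,\zeta\sin\theta)$, where $\zeta$ is independent of $\theta$ and distributed as $\sqrt d\,u_1$. This converges to $Q_0$.

For the other law, let $z$ be chosen uniformly from $z_1,\dots,z_N$, independently of $Y$ given $D$. By exchangeability, $(D^+,u)$ and $(D,z)$ are within total variation $1/n$. Up to that error, $\Gamma(\mathcal M(D^+))$ is distributed as

$$\Big(\theta',\ \big(S\zeta'+\Delta-\Delta\|\Pi_Yz\|^2\big)\cos\theta'\Big).\tag{3}$$

Here $|\tan\theta'-S|\le\Delta/\sqrt d$ and $\zeta'=-\sqrt d\,\langle v/\|v\|,z\rangle$, with a fixed unit vector replacing $v/\|v\|$ if $v=0$. Three estimates control (3).

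- The bound on $\tan\theta'$ gives $\theta'-\theta\to0$ and $\cos\theta'/\cos\theta\to1$ uniformly.
- Let $\hat\Sigma=N^{-1}\sum_iz_iz_i^\top$. Then $\mathbb E\|\hat\Sigma\|_F^2\le1/n+1/d$, so $\mathbb E\|\Pi_Yz\|^2=\mathbb E\operatorname{tr}(\Pi_Y\hat\Sigma)\le\sqrt{2J/d}\to0$.
- By the VC inequality [26], the expected maximum discrepancy over all halfspaces between the empirical and true laws of the $z_i$ is $O(\sqrt{d/n})\to0$. This covers halfspaces chosen using $(D,Y)$. So the conditional distribution function of $\zeta'$ given $(D,Y)$ converges uniformly, in probability, to that of $Z$.

Since $\theta$ is a function of $(D,Y)$, the law of (3) converges to $Q_\Delta$.

**Step 3: The posterior score is nearly a Gaussian mixture.** Let $x\sim N(0,I_d/d)$ be independent of $(D,Y)$, and set
$$T_0=\langle w,x\rangle,\qquad T_1=\langle\Pi_Yw,x\rangle+SZ .$$
Fix a Gaussian density $\kappa$, of any mean and positive variance, and an independent $X\sim\kappa$. Define $\phi(b)=\mathbb E[\kappa(b+T_0)-\kappa(b+T_1)\mid Y,x]$. We claim that

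$$\mathbb E\|\phi\|_1\to0.\tag{4}$$

Consider
$$\Lambda(\omega)=\mathbb E[e^{i\omega T_0}-e^{i\omega T_1}\mid Y,x]=\mathbb E\Big[e^{i\omega\langle\Pi_Yw,x\rangle}\big(e^{i\omega\langle v,x\rangle}-e^{-\omega^2S^2/2}\big)\,\Big|\,Y,x\Big].$$
Let $w'$ be a conditionally independent copy of $w$ given $Y$, with residual $v'$. Expand $|\Lambda|^2$ using $w$ and $w'$, and integrate over $x$ first. Given $Y$, the vectors $\Pi_Yx$ and $(I-\Pi_Y)x$ are independent. Therefore
$$\mathbb E|\Lambda(\omega)|^2\le\mathbb E\Big|e^{-\omega^2\|v-v'\|^2/(2d)}-e^{-\omega^2(\|v\|^2+\|v'\|^2)/(2d)}\Big|\le\frac{\omega^2}{d}\,\mathbb E|\langle v,v'\rangle| .$$
By the choice of $\Pi_Y$,
$$\mathbb E[\langle v,v'\rangle^2\mid Y]=\|(I-\Pi_Y)\Sigma_Y\|_F^2\le(\operatorname{tr}\Sigma_Y)^2/J .$$
Hence $\mathbb E|\Lambda(\omega)|^2\le\omega^2R^2/\sqrt J$. Plancherel's identity gives $\mathbb E\|\phi\|_2^2\le\|\kappa'\|_2^2R^2/\sqrt J$.

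Both $T_0$ and $T_1$ are centered, with second moment at most $R^2$. Use Cauchy–Schwarz on $[-AR,AR]$ and Chebyshev's inequality outside it:
$$\mathbb E\|\phi\|_1\le\|\kappa'\|_2\big(2AR^3/\sqrt J\big)^{1/2}+\frac{2(\mathbb EX^2+R^2)}{A^2R^2}.$$
Letting $d\to\infty$ and then $A\to\infty$ proves (4).

**Step 4: The decoder.** Put $\bar x=(1-1/d)\,x/\|x\|$ and $T=\langle w,\bar x\rangle$. For $|b|\le d$, the input $\xi_b=(\bar x,\ b/(\Delta n_0))$ has norm at most one and clean score $T+b$. Let $H(b)=h(Y,\xi_b)$ for $|b|\le d$, and $H(b)=0$ otherwise. The function $H$ depends only on $(Y,x)$.

Condition on $(D,x,X)$ and apply the certificate to $\xi_{X-T}$, whose clean score is $X$. Since $\Pr(|X-T|>d)\to0$,

$$\mathbb EP_{lb}(X)-o(1)\le\mathbb EH(X-T)\le\mathbb EP_{ub}(X)+o(1).\tag{5}$$

Replacing $T$ by $T_0$ changes the middle term by at most
$$\|\kappa'\|_1\,\mathbb E|T-T_0|\le\|\kappa'\|_1R\big(1/d+\sqrt{2/d}\big)\to0 .$$
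Replacing $T_0$ by $T_1$ changes it by at most $\mathbb E\|\phi\|_1\to0$. So (5) also holds for $T_1$.

Define a measure $m_d$ on $[0,\pi/2]\times\mathbb R$, not depending on $\kappa$, by
$$\int F\,dm_d=\mathbb E\int F(\theta,o)\,H\big(o/\cos\theta-\langle\Pi_Yw,x\rangle\big)\,do .$$
Then $m_d\le\nu_d\otimes\mathrm{Leb}$. Along a further subsequence, $m_d$ converges vaguely to $g\cdot(\nu\otimes\mathrm{Leb})$ for some Borel $g$ with values in $[0,1]$.

Let $q(\theta,\cdot)$ be the density of $X\cos\theta+Z\sin\theta$. By symmetry of $Z$, we have $\mathbb EH(X-T_1)=\int q\,dm_d$. The function $q$ is continuous and has Gaussian tails uniformly in $\theta$, so this integral converges to $\mathbb E\psi(X)$. Thus
$$\mathbb EP_{lb}(X)\le\mathbb E\psi(X)\le\mathbb EP_{ub}(X)$$
for every nondegenerate Gaussian $X$. Shrinking its variance gives $P_{lb}\le\psi\le P_{ub}$ almost everywhere.

Finally, write $\psi=\psi_++\nu_0\,g(0,\cdot)$, where $\nu_0=\nu(\{0\})$. The contribution $\psi_+$ from $\theta>0$ is continuous by dominated convergence. The inequalities $P_{lb}\le\psi_++\nu_0$ and $\psi_+\le P_{ub}$ hold almost everywhere, hence everywhere by semicontinuity. If $\nu_0=0$, we are done. Otherwise redefine $g(0,t)=(P_{lb}(t)-\psi_+(t))_+/\nu_0\in[0,1]$. Then $\psi=\max\{P_{lb},\psi_+\}$ meets the certificate everywhere. ∎

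**Corollary 4.**

1. *Under pure DP, a certificate is attainable if and only if a constant function meets it.*
2. *Under $\rho$-zCDP, a certificate is attainable if and only if $P_{lb}\le g*\gamma_s\le P_{ub}$ for some measurable $g:\mathbb R\to[0,1]$, where $s=\Delta/\sqrt{2\rho}$.*
3. *If $P_{lb}=P_{ub}=\psi$ is attainable with a finite bound on $D_\alpha$, $\alpha>1$, then $\psi$ extends to a bounded holomorphic function on $|\operatorname{Im}t|<\Delta\sqrt{\alpha(\alpha-1)}$.*

*Proof.* The pair $(Q_\Delta,Q_0)$ has

$$\delta=\mathbb E\,\delta_\epsilon(\Delta/S),\qquad e^{(\alpha-1)D_\alpha}=\mathbb E\,e^{\alpha(\alpha-1)\Delta^2/(2S^2)}.\tag{6}$$

By (1), $\delta=0$ forces $S=\infty$ almost surely, so $\psi$ is constant. Under zCDP, letting $\alpha\to\infty$ forces $S\ge s$ almost surely, and the excess noise can be absorbed into the decoder. Both converses are immediate.

For part 3, finiteness in (6) gives $S>0$ almost surely. The convolution of $\gamma_S$ with a $[0,1]$-valued function is entire and bounded by $e^{(\operatorname{Im}t)^2/(2S^2)}$. Average over $S$ using (6). ∎

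**Remark 2.** Part 2 justifies the choice of Gaussian noise in [1] in a strong sense. One Gaussian release can be post-processed to meet every certificate attainable at the same zCDP budget.

## VI. The Privacy Cost of Lossless Release

The lower bounds in this section come from the pole of $\sigma$ at $i\pi$, which has residue one. Let $\kappa_{k,v}(t)=\exp(ikt-t^2/(2v^2))$. Moving the contour to $\operatorname{Im}t=2\pi$, where $|\sigma|\le1$ by periodicity, gives

$$\Big|\int\kappa_{k,v}\,\sigma\Big|\ge2\pi e^{-\pi k+\pi^2/(2v^2)}-\sqrt{2\pi}\,v\,e^{-2\pi k+2\pi^2/v^2}.\tag{7}$$

### A. Optimal Order in Every Dimension

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge1$, $0<\Delta\le1$ and $0\le\delta\le\Delta/20$, and put $\epsilon_0=\Delta\min\{d,\ln(\Delta/\delta)\}$.*

1. *Every head of sensitivity $\Delta$ has a lossless $(4\epsilon_0,\delta)$-DP logistic release.*
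2. *Every lossless $(\epsilon,\delta)$-DP logistic release of $w_{\rm sum}$ or $w_{\rm LR}$ has $\epsilon\ge c\,\epsilon_0$, even if datasets have at most $C/\Delta$ records.*

*Proof.* Part 1 follows from Theorems 1 and 2 with $r=\pi/2$.

For part 2, first compare the empty dataset with a single positive record of unit norm. The score of that record rises from $0$ to at least $\Delta/3$, since for $w_{\rm LR}$ it solves $t(1+e^t)=\Delta$. Thus $\sigma(\Delta/3)\le e^\epsilon/2+\delta$. Using $\sigma(t)\ge1/2+0.23t$ on $[0,1]$, we get $\epsilon\ge\Delta/20$. We may therefore assume that $m=\min\{d-1,\lfloor\ln(\Delta/\delta)\rfloor\}$ exceeds a large absolute constant.

*Hard datasets.* Work in $\mathbb R^m\times\mathbb R$. Let $B=1500$ and $\ell=\lceil2B(1+e^{2B})/\Delta\rceil$, so that $\ell\le A/\Delta$ for an absolute constant $A$.

Take $\ell$ positive copies of one vector. As its length goes from $0$ to $1$, the head moves continuously along its direction from norm $0$ to norm at least $2B$. Records in orthogonal directions contribute separately to both heads. So there is a dataset $D_0$ of $\ell$ records with head $(0,2B)$. For each $\|w\|\le B$, adding $\ell$ records to it gives a dataset $D_w$ with head $(w,2B)$.

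Draw $w$ uniformly from the ball of radius $B$, and let $Y=\mathcal M(D_w)$. Draw $w'$ independently from the posterior of $w$ given $Y$.

*Privacy spreads the posterior.* Suppose $\epsilon\le\Delta m/(2A)$. If the posterior sampler were fed $\mathcal M(D_0)$, its output would be independent of $w$. By volume, it would fall within $B/e$ of $w$ with probability at most $e^{-m}$. Group privacy therefore gives

$$\Pr(\|w-w'\|\le B/e)\le e^{\ell\epsilon}(e^{-m}+\ell\delta)\le(1+A)e^{-m/2}.\tag{8}$$

*Losslessness concentrates it.* Let $x\sim N(0,I_m/(16m))$ be independent, and put $T=\langle w,x\rangle$. Set $H(b)=h(Y,(x,b/(2B)))$ if $\|x\|\le1/2$ and $|b|\le B$, and $H(b)=0$ otherwise. Let $\psi(t)=\mathbb EH(t-T)$.

For $|t|\le2\pi$ and $\|x\|\le1/2$, we have $|t-T|\le B$, and the queried input has clean score $t$. So $\psi=q\sigma$ on $[-2\pi,2\pi]$, where $q=\Pr(\|x\|\le1/2)\ge3/4$.

Take $k=m/12$, $v^2=2\pi/k$ and $\kappa=\kappa_{k,v}$. The mass of $|\kappa|$ outside $[-2\pi,2\pi]$ is $O(e^{-\pi k})$. For large $m$, (7) then gives

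$$\Big|\int\kappa\psi\Big|\ge e^{-3\pi k/4}.\tag{9}$$

On the other hand, $\int\kappa\psi=\mathbb E\int H(b)\,\mathbb E[\kappa(b+T)\mid Y,x]\,db$. Cauchy–Schwarz and Plancherel's identity yield
$$\Big|\int\kappa\psi\Big|^2\le\frac B\pi\int|\hat\kappa(\omega)|^2\ \mathbb E\,e^{-\omega^2\|w-w'\|^2/(32m)}\,d\omega,\qquad|\hat\kappa(\omega)|^2=\frac{4\pi^2}ke^{-2\pi(\omega-k)^2/k}.$$
The range $\omega<k/10$ contributes $O(e^{-1.62\pi k})$. For $\omega\ge k/10$, (8) bounds the expectation by
$$(1+A)e^{-6k}+\exp\big(-kB^2/(38400e^2)\big)=O(e^{-6k}).$$
Hence $|\int\kappa\psi|^2=O(e^{-5k})$. Since $3\pi/2<5$, this contradicts (9) for large $m$. Thus $\epsilon>\Delta m/(2A)$. ∎

### B. Sharp Constants

Theorem 3 makes exact constants accessible. We first show that the logistic law is almost entirely a Gaussian convolution.

**Lemma 6.** *Fix $0<a<2\pi$. For all small $s>0$, with $k=a/s^2$, there are distribution functions $g_0,g_1$ and a probability $p=O(ke^{-\pi k})$ such that*
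$$\sigma=(1-p)\,g_1*\gamma_s+p\,g_0 .$$

*Proof.* Let $M$ be an even entire function that is real on $\mathbb R$ and bounded on $|\operatorname{Im}\omega|\le3/2$. Define
$$f_M(t)=\frac1{2\pi}\int M(\omega)\frac{\pi\omega}{\sinh\pi\omega}e^{i\omega t}d\omega,\qquad\|M\|_*=|M(i)|+\int|M(u+\tfrac32i)|(1+|u|)e^{-\pi|u|}du .$$
The logistic characteristic function is $\pi\omega/\sinh\pi\omega$, so $f_1=\sigma'$. For $t\ge0$, move the contour to $\operatorname{Im}\omega=3/2$. The only pole crossed contributes $M(i)e^{-t}$. Since $f_M$ is even and $\sigma'(t)\ge e^{-|t|}/4$,

$$|f_M|\le O(\|M\|_*)\,\sigma' .\tag{10}$$

Let $\chi(\omega)=\int_{-k}^k\gamma_1(\omega-b)\,db$. For $\omega=u+iy$ with $|y|\le3/2$,
$$|\chi(\omega)|=O\big(e^{-(|u|-k)_+^2/2}\big),\qquad|1-\chi(\omega)|=O\big(e^{-(k-|u|)_+^2/2}\big).$$
The second bound gives $\|\chi-1\|_*=O(ke^{-\pi k})$. By (10), $f_\chi\le(1+\beta)\sigma'$ for some $0\le\beta=O(ke^{-\pi k})$.

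Now let $M(\omega)=\chi(\omega)e^{s^2\omega^2/2}$, with $s^2\le1/2$. Writing $b=(|u|-k)_+$, we have $s^2u^2\le a|u|+ab+s^2b^2$. The first bound on $\chi$ then gives $|M(u+iy)|=O(e^{a|u|/2})$ uniformly in $s$. Since $a/2<\pi$ and $M\to1$ pointwise as $s\to0$, dominated convergence gives $\|M-1\|_*\to0$.

By (10), $f_M\ge0$ for small $s$. Its mass is $\chi(0)$, and $f_M*\gamma_s=f_\chi$. Put $p=1-\chi(0)/(1+\beta)$. Let $g_1$ have density $f_M/\chi(0)$, and let $g_0$ have density $(\sigma'-f_\chi/(1+\beta))/p$. ∎

**Theorem 7.** *Fix $\Delta>0$. Attainability is meant in the sense of Theorem 3.*

1. *Let $\epsilon^*(\delta)$ be the infimum of the $\epsilon$ for which lossless logistic release is attainable under $(\epsilon,\delta)$-DP. Then*
$$\lim_{\delta\to0}\frac{\epsilon^*(\delta)}{\ln(1/\delta)}=\frac\Delta\pi+\frac{\Delta^2}{4\pi^2}.$$
2. *For $\alpha>1$, lossless logistic release is attainable with a finite bound on $D_\alpha$ if and only if $\alpha(\alpha-1)\Delta^2<\pi^2$.*
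3. *Under $\rho$-zCDP, the infimum of the attainable distortions $\sup_{D,\xi}|p(D,\xi)-\sigma(t)|$ is $\exp(-(4\pi^2+o(1))\rho/\Delta^2)$ as $\rho\to\infty$.*

*Proof.* By Theorem 3, it suffices to consider scale mixtures. Suppose $|\psi-\sigma|\le\beta$, and take $\kappa=\kappa_{k,1}$. A Gaussian integral gives $\|\kappa*\gamma_S\|_1=\sqrt{2\pi}\,e^{-k^2\sin^2\theta/2}$. Hence $|\int\kappa\psi|\le\sqrt{2\pi}\,\mathbb E e^{-k^2\sin^2\theta/2}$, the cases $S=0$ and $S=\infty$ being direct. By (7), for $k$ above an absolute constant,
$$e^{-\pi k}\le\beta+\mathbb E\,e^{-k^2\sin^2\theta/2}.$$
Define $s_k$ by $s_k^2/(1+s_k^2)=2(\pi k+1)/k^2$, so that $s_k^2\sim2\pi/k$. Scales $S\ge s_k$ contribute at most $e^{-\pi k-1}$. Therefore

$$\tfrac12e^{-\pi k}\le\beta+\mathbb E\big[e^{-k^2\sin^2\theta/2}\,\mathbf 1\{S<s_k\}\big].\tag{11}$$

*Part 1, lower bound.* Here $\beta=0$. Suppose $\epsilon\le\Delta k+\Delta^2/(2s_k^2)$. For $0<S<s_k$ and $\mu=\Delta/S$, we have $\epsilon-\mu^2/2\le\mu kS$. So (1) gives
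$$\delta_\epsilon(\Delta/S)\ge(1-e^{-1})\Pr\big(Z\ge(k+1/\Delta)S\big)\ge c_\Delta k^{-1/2}e^{-k^2\sin^2\theta/2}.$$
The last step uses the Gaussian tail lower bound and $(k+1/\Delta)^2S^2=k^2\sin^2\theta+O_\Delta(1)$, which holds because $S^2=O(1/k)$. The resulting bound is trivial at $S=0$.

By (6) and (11), $\delta\ge\frac12c_\Delta k^{-1/2}e^{-\pi k}$. For small $\delta$, choose $k\sim\ln(1/\delta)/\pi$ violating this inequality. Then
$$\epsilon>\Delta k+\Delta^2/(2s_k^2)\sim\big(\Delta+\Delta^2/(4\pi)\big)k .$$

*Part 1, upper bound.* By Lemma 6, the mixture with $S=0$ with probability $p$, and $S=s$ otherwise, has a lossless decoder. Take $\epsilon=\Delta k+\Delta^2/(2s^2)=(\Delta+\Delta^2/(2a))k$. By (1) and (6),
$$\delta\le p+\Pr(Z\ge ks)=O(ke^{-ak/2}).$$
The limit superior of $\epsilon^*(\delta)/\ln(1/\delta)$ is therefore at most $2\Delta/a+\Delta^2/a^2$. Let $a\uparrow2\pi$.

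*Part 2.* Necessity follows from Corollary 4, since $\sigma$ is unbounded on $|\operatorname{Im}t|<\pi$. For sufficiency, the standard logistic law is that of $SZ$, where $S/2$ has the Kolmogorov distribution [14]. The threshold decoder is thus lossless. This $S$ satisfies $\Pr(S\le s)=O(s^{-1}e^{-\pi^2/(2s^2)})$ as $s\to0$. So the Rényi moment in (6) is finite when $\alpha(\alpha-1)\Delta^2<\pi^2$.

*Part 3.* As in Corollary 4, $S\ge s=\Delta/\sqrt{2\rho}$ almost surely. Choosing $k$ with $s_k=s$ in (11) gives $\beta\ge\exp(-(2\pi^2+o(1))/s^2)$. Conversely, the Gaussian mechanism with the decoder $g_1$ of Lemma 6 has distortion at most $p=\exp(-(\pi a+o(1))/s^2)$. Let $a\uparrow2\pi$. ∎

## VII. Discussion

Losslessness concerns decisions sampled from the model's probabilities, averaged over the privacy noise. A single released model still fluctuates, within the bound of Theorem 2 in the logistic case. Losslessness also preserves any unfairness of the clean model, so fairness must be built into the clean head. Training the feature extractor on private data would require its own budget.

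Theorems 3 and 7 concern binary decisions and guarantees that are uniform over heads, dimensions and dataset sizes. A particular head, or a fixed bound on its norm, may admit better mechanisms. Theorem 5 applies in each dimension and uses only heads of constant norm, but its lower-bound constant is very small and has not been optimized.

The mixture that attains the constant in Theorem 7(1) reveals the head with probability at most $\delta$. Algorithm 1 has no such failure event and is the more suitable choice in practice. We have not evaluated it experimentally.

## VIII. Conclusion

For logistic and softmax heads of bounded sensitivity on public embeddings, privacy noise can be absorbed entirely into the classifier's own randomness. No individual's decision probability then changes. For binary certificates required at all problem sizes, Gaussian scale mixtures achieve everything that any private mechanism can. In that setting, the privacy cost of lossless logistic release is governed by the distance $\pi$ from the real axis to the nearest pole of the logistic function.

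## References

[1] K. Tran, F. Fioretto, I. Khalil, M. T. Thai, L. T. X. Phan, N. Phan. FairDP: Achieving fairness certification with differential privacy. arXiv:2305.16474.

[2] E. Bagdasaryan, O. Poursaeed, V. Shmatikov. Differential privacy has disparate impact on model accuracy. NeurIPS, 2019.

[3] R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern. On the compatibility of privacy and fairness. UMAP Adjunct, 2019.

[4] P. Mangold, M. Perrot, A. Bellet, M. Tommasi. Differential privacy has bounded impact on fairness in classification. ICML, 2023.

[5] V. Emelianov, M. Perrot. On the impact of output perturbation on fairness in binary linear classification. arXiv:2402.03011.

[6] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC, 2009.

[7] J. Dong, W. J. Su, L. Zhang. A central limit theorem for differentially private query answering. arXiv:2103.08721.

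[8] Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.

[9] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024.

[10] F. Calmon, E. Du, C. Dwork, B. Finley, G. Franguridi. Debiasing functions of private statistics in postprocessing. arXiv:2502.13314.

[11] Debiasing functions of multiple private statistics in postprocessing. arXiv:2612.07928.

[12] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.

[13] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm. Statist. Theory Methods, 1989.

[14] D. F. Andrews, C. L. Mallows. Scale mixtures of normal distributions. J. Roy. Statist. Soc. B, 1974. See also L. A. Stefanski, A normal scale mixture representation of the logistic distribution, Statist. Probab. Lett., 1991.

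[15] M. Heikkilä, J. Jälkö, O. Dikmen, A. Honkela. Differentially private Markov chain Monte Carlo. NeurIPS, 2019.

[16] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Ann. Statist., 1984.

[17] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[18] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[19] K. Chaudhuri, C. Monteleoni, A. D. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

[20] I. Mironov. Rényi differential privacy. CSF, 2017.

[21] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

[22] F. Liese, I. Vajda. *Convex Statistical Distances*. Teubner, 1987.

[23] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. ICML, 2018.

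[24] P. Mörters, Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

[25] Q. Han, F. Lin. *Elliptic Partial Differential Equations*, 2nd ed., Chapter 1. AMS, 2011.

[26] R. Vershynin. *High-Dimensional Probability*, Section 8.3. Cambridge University Press, 2018.
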